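\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{SGD with Large Step Sizes Bounces One Step at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the loss stabilization theorem of Andriushchenko, Varre, Pillaud-Vivien and Flammarion for stochastic gradient descent (SGD) on a quadratically parameterized model. Inside a fixed interval around the minimizer, every update (i) crosses the minimizer and (ii) either moves away from it by a fixed factor or lands at least a fixed distance from it. Both facts follow from one factorization and the concavity of a cubic, and they replace the whole two-step analysis of the original proof. The argument covers the full range of step sizes, recovers the original intervals, and bounds the burn-in time explicitly. The printed statement needs some qualifications to be true. We make them precise and show by examples that each is necessary.
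\end{abstract}

\section{Introduction}

Neural networks are often trained with step sizes too large for the loss to converge. The loss then stays on a plateau until the step size is decayed \citep{he2016}. \citet{avpf2023} call this phase \emph{loss stabilization} and argue that it drives SGD toward sparse features. The link with sparsity is supported by experiments and conjectures. Their main theorem (Proposition~2.2, extended as Proposition~B.1) concerns the plateau itself: in a one-dimensional model, the loss stays between two positive levels while the iterates jump across the minimizer.

In this paper, we look for the shortest route to that theorem. Since the iterates return to the same side every second step, it is natural to study compositions of two updates, and the original proof does so. These compositions are polynomials of degree nine with two random parameters. Our main observation is that they are not needed: \emph{the distance to the minimizer can be controlled one step at a time}.

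\subsection{Our Contributions}

\myparagraph{A one-step proof.} The original argument has six lemmas and an auxiliary property. It compares random two-step maps with deterministic ones, factors the two-step displacement, locates the critical points of the two-step map, and uses a limit argument to leave the neighborhood of the minimizer. We replace all this with one lemma about a single update, followed by an induction. The complete proof is Appendix~\ref{app:proof} and uses no outside result.

\myparagraph{The exact scope of the theorem.} Our result holds for every sequence of inputs along which SGD does not land exactly on the minimizer. We show that this exception has probability zero in the setting of the original proof and in several others. We also determine exactly when the lower level of the loss can be chosen non-random.

\subsection{Related Work}

The closest work is Appendix~B of \citet{avpf2023}, whose numbering we quote from the ICML version. We take from it the rescaling, the constants $0.65$, $1.162$ and $\epsilon$, and the elementary bounds on one update. The factorization \eqref{eq:factor} appears in the proof of their Lemma~B.4, and their Lemma~B.8 checks a single step from the left of the minimizer at the endpoints of an interval. What we add is inequality \eqref{eq:key}, which holds on \emph{both} sides of the minimizer and makes the two-step analysis unnecessary. We know of no other proof of their theorem.

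Full-batch gradient descent has been studied extensively at the edge of stability \citep{cohen2021}. For our model it iterates one cubic map with a fixed parameter $\gamma$. \citet{chenbruna2023} use two-step updates to prove convergence to a two-cycle for $1<\gamma<\sqrt{4.5}-1$. \citet{chen2023} and \citet{hofmann2026} describe the phases from convergence to chaos, and the latter uses a one-step multiplier to find when the loss is monotone. These results do not cover a parameter that changes at every step.

Finally, building a common invariant interval from the maximum of a family of maps and its image is classical for random logistic maps \citep{br1993,bm2004}. The interval $J$ below is of this kind.

\section{The One-Step Dynamics of SGD with Large Step Size}

In this section, we reduce SGD to a scalar recursion, state the result, and isolate the inequality that drives it.

\subsection{Background: SGD is a Random Cubic Map}

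Let $\theta_*>0$, and let $\hat\rho$ be a distribution with support in $[a,b]$, where $0<a\le b$. An input $x\sim\hat\rho$ has label $y=x\theta_*^2$, and the loss is $F(\theta)=\frac14\E(y-x\theta^2)^2$. Given independent inputs $x_t\sim\hat\rho$, SGD follows
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t+\eta\,\theta_t\,x_t\,(y_t-x_t\theta_t^2).
\end{equation}
Throughout, we make the assumptions of \citet{avpf2023}:
\begin{equation}\label{eq:assume}
(\theta_*a)^{-2}<\eta<1.25\,(\theta_*b)^{-2},\qquad 0<\theta_0<\theta_*.
\end{equation}
We also set
\[
\epsilon=\min\Big\{\frac{\eta\theta_*^2a^2-1}{3},\,0.02\Big\},\qquad r=1.25\,\epsilon,\qquad \sigma^2=\E y^2,\qquad J=(0.65,\,1.162).
\]
In the variables $u_t=\theta_t/\theta_*$ and $\gamma_t=\eta\theta_*^2x_t^2\in[1+3\epsilon,\,1.25]$, the recursion and the loss become
\begin{equation}\label{eq:rescaled}
u_{t+1}=h_{\gamma_t}(u_t),\qquad h_\gamma(u)=u+\gamma u(1-u^2),\qquad F(\theta_t)=\frac{\sigma^2}{4}(1-u_t^2)^2 .
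\end{equation}

\subsection{The Inequality Behind Loss Stabilization}

\myparagraph{The result.} We say that a trajectory \emph{hits} if $\theta_t=\theta_*$ for some $t$. Such a trajectory has zero loss from then on. All other trajectories stabilize. Proposition~\ref{prop:extended} in the Appendix gives the following statement with every constant explicit.

\begin{proposition}\label{prop:main}
Assume \eqref{eq:assume}. For every trajectory that does not hit, there are $\delta_1,\delta_2>0$ and $s\in\mathbb N$ such that
\begin{align}
&\delta_1<F(\theta_t)<\delta_2 &&\text{for all } t\ge0,\label{eq:levels}\\
&\theta_{s+2k}<\theta_*<\theta_{s+2k+1} &&\text{for all } k\ge0.\label{eq:bounce}
\end{align}
Moreover, $\epsilon^2\sigma^2<F(\theta_t)<0.084\,\sigma^2$ for all large $t$.
\end{proposition}

\myparagraph{The mechanism.} The iterates grow geometrically until they enter $J$, and they never leave it. Inside $J$, each update crosses the minimizer and satisfies
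\begin{equation}\label{eq:key}
|u_{t+1}-1|\ \ge\ \min\big\{(1+\epsilon)\,|u_t-1|,\ r\big\}.
\end{equation}
In words:
\begin{center}
\emph{The distance to the minimizer grows geometrically up to $r$ and never falls back below $r$.}
\end{center}
The first term of the minimum applies on the whole region $u_t\ge1-r$, where the update is expanding. The second applies on the rest of $J$, by concavity. Thus one inequality gives both the escape from the minimizer and the persistence of the oscillation.

\myparagraph{Almost sure statements.} Probability is needed only to exclude hits. The next proposition is proved in Appendix~\ref{app:hits}.

\begin{proposition}\label{prop:hits}
Assume \eqref{eq:assume}.
\begin{enumerate}
\item[(i)] If $\theta_0>0.65\,\theta_*$, no trajectory hits.
\item[(ii)] If $\hat\rho$ has no atoms, then for every $\theta_0$ a hit has probability zero.
\item[(iii)] For any $\hat\rho$, a hit has probability zero for all but countably many $\theta_0$.
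\item[(iv)] The bounds \eqref{eq:levels} hold almost surely with non-random $\delta_1,\delta_2>0$ if and only if no finite sequence of inputs in $\supp\hat\rho$ leads from $\theta_0$ to $\theta_*$.
\end{enumerate}
\end{proposition}

The original proof draws $\theta_0$ uniformly at random (their Lemma~B.3), a case covered by (iii). For a finite training set, every finite sequence of inputs has positive probability. So (iii) and (iv) give non-random levels for all but countably many initializations.

\section{Examples Showing that the Qualifications are Necessary}

Our statements differ from the printed Propositions~2.2 and~B.1 of \citet{avpf2023} in four places. In each of them the literal wording is false, so nothing provable has been given up.

\myparagraph{(E1) Hits can occur.} The printed statements allow every initialization and every $\hat\rho$. Take $\theta_*=1$, $[a,b]=[1,1.05]$, $\eta=25/24$ and $\theta_0=0.6$, which satisfy \eqref{eq:assume}. The input $x_0=1$ gives
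\[
\theta_1=0.6+\tfrac{25}{24}\cdot0.6\cdot0.64=1 .
\]
If $\hat\rho$ has an atom at $1$, the loss therefore vanishes forever with positive probability. If $\hat\rho$ is uniform on $[1,1.05]$, hits have probability zero, but no non-random $\delta_1$ exists, by Proposition~\ref{prop:hits}(iv).

\myparagraph{(E2) The explicit levels need a burn-in.} Their Proposition~B.1 asserts, at all times, a window for the loss that does not depend on $\theta_0$. But for fixed $t$, continuity gives $F(\theta_t)\to0$ as $\theta_0\to\theta_*$, uniformly in the inputs. Such a window can hold only after a time that depends on $\theta_0$.

\myparagraph{(E3) The levels scale with the data.} The printed window is $(\epsilon^2\theta_*^2,\ 0.17\,\theta_*^2)$. Replacing $(x,\eta)$ by $(cx,\eta/c^2)$ preserves $\theta_*$, $\epsilon$ and the iterates, but multiplies $F$ by $c^2$. This is why we measure the loss in units of $\sigma^2$. Under the normalization $1\le\theta_*^2\,\E x^2\le2$, our window lies inside the printed one.

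\myparagraph{(E4) The parity must be chosen.} The inequalities \eqref{eq:bounce} cannot hold for all large $k$ for both $s$ and $s+1$. The starting time must be quantified existentially, as it is in their Proposition~B.1.

\section{Conclusions and Insights from the One-Step Proof}

\myparagraph{Stabilization holds path by path.} The proof of Proposition~\ref{prop:main} uses only that $\gamma_t\in[1+3\epsilon,1.25]$. It therefore applies unchanged to mini-batches, reshuffling, adversarial orderings, and step size schedules that keep $\gamma_t$ in this range.

\myparagraph{Bouncing does not need a stable cycle.} For fixed $\gamma$, the two-cycle of $h_\gamma$ is attracting only for $1<\gamma<\sqrt5-1\approx1.236$ \citep{hofmann2026}, and the range of the theorem extends past this value. Repulsion from the minimizer and an invariant interval are enough. Our argument concerns this one-dimensional model only, and leaves the sparse feature conjecture of \citet{avpf2023} open.

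\appendix
\bigskip
\noindent{\LARGE\bfseries Appendix}

\medskip
\noindent Section~\ref{app:proof} proves loss stabilization with explicit constants. Section~\ref{app:hits} proves Proposition~\ref{prop:hits} on trajectories that hit the minimizer.

\section{Loss Stabilization in One Dimension}\label{app:proof}

Recall that $u_t=\theta_t/\theta_*$ follows \eqref{eq:rescaled}, and that $0<\epsilon\le0.02$, $r=1.25\,\epsilon$ and $J=(0.65,1.162)$. Let $N\ge0$ be the least integer with $1.5^N u_0>0.65$, and put
\[
d=\min\big\{r,\ |u_0-1|,\ \dots,\ |u_N-1|\big\}.
\]
A trajectory that does not hit has $d>0$.

\begin{proposition}[Extended version of Proposition~\ref{prop:main}]\label{prop:extended}
Assume \eqref{eq:assume}, and fix any sequence of inputs in $[a,b]$ for which $d>0$. Let $T=N+\lceil\log(r/d)/\log(1+\epsilon)\rceil$. Then:
\begin{enumerate}
\item[(a)] For all $t\ge0$, we have $d^2\sigma^2/4<F(\theta_t)<\sigma^2/4$.
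\item[(b)] For all $t\ge N$, the iterates $\theta_t$ and $\theta_{t+1}$ lie strictly on opposite sides of $\theta_*$.
\item[(c)] For all $t\ge T$, we have $\epsilon^2\sigma^2<F(\theta_t)<0.084\,\sigma^2$.
\item[(d)] For $s=T$ or $s=T+1$, and for all $k\ge0$,
\[
\theta_{s+2k}\in\big(0.65\,\theta_*,\ (1-\epsilon)\theta_*\big),\qquad
\theta_{s+2k+1}\in\big((1+\epsilon)\theta_*,\ 1.162\,\theta_*\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We use (P1) and (P2) of Lemma~\ref{lem:step} below. By (P1), the iterates $u_t$ stay in $(0,1.162)$, grow by a factor at least $1.5$ per step until they enter $J$, and then remain in $J$. Hence $u_t\in J$ for all $t\ge N$. Now (P2) gives (b) and, by induction on $k$,
\[
|u_{N+k}-1|\ \ge\ \min\{(1+\epsilon)^kd,\ r\}.
\]
So $|u_t-1|\ge d$ for all $t\ge0$, and $|u_t-1|\ge r>\epsilon$ for all $t\ge T$. Together with (b), this proves (d).

It remains to insert these bounds in $F(\theta_t)=\sigma^2(1-u_t^2)^2/4$. For all $t$ we have $d<|1-u_t^2|<1$, which is (a). For $t\ge T$ we have $2\epsilon<1.65\,r<|1-u_t^2|<1-0.65^2=0.5775$, which gives (c).
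\end{proof}

\begin{lemma}[One step]\label{lem:step}
Let $\gamma\in[1+3\epsilon,1.25]$ and $h(u)=u+\gamma u(1-u^2)$.
\begin{description}
\item[(P1)] If $0<u\le0.65$, then $1.5\,u\le h(u)<1.162$. If $u\in J$, then $h(u)\in J$.
\item[(P2)] If $u\in J$ and $u\ne1$, then $h(u)-1$ and $u-1$ have opposite signs, and
\[
|h(u)-1|\ge\min\{(1+\epsilon)|u-1|,\ r\}.
\]
\end{description}
\end{lemma}

\begin{proof}
The function $h$ is concave on $[0,\infty)$, so on any interval there it is at least the smaller of its two endpoint values.

\smallskip\noindent\underline{Proof of (P1).}
For $0<u\le1$,
\[
u(2-u^2)\ \le\ h(u)\ \le\ \tfrac14(9u-5u^3)\ \le\ \sqrt{1.35}\ <\ 1.162,
\]
where the cubic is maximal at $u^2=3/5$. This gives the first claim. Since $h(u)\le u$ for $u\ge1$, we also get $h<1.162$ on $J$. At the endpoints of $J$,
\begin{equation}\label{eq:ends}
h(0.65)\ge0.65\,(2-0.65^2)>1.025,\qquad h(1.162)>1.162\,(1-1.25\cdot0.351)>0.65 .
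\end{equation}
By concavity, $h>0.65$ on $J$.

\smallskip\noindent\underline{Proof of (P2).}
We factor
\begin{equation}\label{eq:factor}
h(u)-1=-\big(\gamma u(1+u)-1\big)\,(u-1).
\end{equation}
If $u\ge1-r$, then $u(1+u)\ge2-3r$, so
\[
\gamma u(1+u)-1\ \ge\ (1+3\epsilon)(2-3.75\,\epsilon)-1\ =\ 1+2.25\,\epsilon-11.25\,\epsilon^2\ \ge\ 1+\epsilon .
\]
This proves (P2) for $u\ge1-r$, and in particular $h(1-r)\ge1+r$. By \eqref{eq:ends}, also $h(0.65)>1.025\ge1+r$. By concavity, $h\ge1+r$ on $[0.65,1-r]$, which proves (P2) for the remaining $u$.
\end{proof}

\section{Trajectories that Hit the Minimizer}\label{app:hits}

\begin{proof}[Proof of Proposition~\ref{prop:hits}]
(i) Here $N=0$ and $d=\min\{r,1-u_0\}>0$, so Proposition~\ref{prop:extended}(a) applies to every trajectory.

(ii) By (P1), $u_t>0$. If $u_t\ne1$, then $u_{t+1}$ is a strictly monotone function of $x_t\in[a,b]$, so at most one input gives $u_{t+1}=1$. Since $x_t$ is independent of $u_t$ and has no atoms, $\Prob(u_t\ne1,\ u_{t+1}=1)=0$. Summing over $t$ concludes.

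(iii) For fixed inputs, $u_t$ is a polynomial of degree $3^t$ in $u_0$, so at most $3^t$ initializations give $u_t=1$. Taking expectations, $\sum_{u_0\in S}\Prob_{u_0}(u_t=1)\le3^t$ for every finite set $S\subset(0,1)$. Hence, for each $t$, only countably many $u_0$ have $\Prob_{u_0}(u_t=1)>0$. The union of these sets over $t$ is countable.

(iv) Suppose that no finite sequence of inputs in the support leads to $\theta_*$. Then $d$ is a positive continuous function of $(x_0,\dots,x_{N-1})$ on the compact set $(\supp\hat\rho)^N$, so it has a positive minimum. Proposition~\ref{prop:extended} then gives non-random $\delta_1$ and $\delta_2$, and a non-random bound on $T$.

Conversely, suppose that a sequence of length $t$ in the support leads to $\theta_*$. Every neighborhood of this sequence has positive probability, and $F(\theta_t)$ is continuous in the inputs. Therefore $\Prob(F(\theta_t)<\delta)>0$ for every $\delta>0$.
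\end{proof}

\end{document}
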